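# Lower Bounds for Dual-Tree Gauss Transforms with Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual-tree fast Gauss transform of Lee, Gray and Moore evaluates kernel density estimates with a guaranteed relative error. We ask how fast it could become with the best possible trees, expansions and pruning decisions. Our model allows one tree on $N$ queries, one on $N$ references, and $N^{o(1)}$ expansion terms per node. Errors on different pairs of points are not allowed to cancel. We assume a small constant tolerance and a polynomially bounded ratio of diameter to bandwidth, and the queries may differ from the references.

We construct datasets that require $N^{5/4-o(1)}$ node pairs in three dimensions, $N^{3/2-o(1)}$ in four, and $N^{2-1/\lceil D/4\rceil-o(1)}$ in any fixed dimension $D$. Conversely, schemes with $O(N^{2-1/\lceil D/2\rceil+\delta})$ node pairs exist for every $\delta>0$, and this exponent is optimal if only the references are stored in a tree. Thus the worst-case exponent of the model equals $1$ precisely when $D\le2$. In four dimensions it is exactly $3/2$, although a known algorithm outside the model attains $4/3$.

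## 1 Introduction

Kernel density estimation places a kernel of bandwidth $h$ on each point of a reference set $\mathcal R\subset\mathbb R^D$ and evaluates the sum on a query set $\mathcal Q$. For the Gaussian kernel the task is to compute
$$G(q)=\sum_{r\in\mathcal R}K(q,r),\qquad K(q,r)=e^{-\|q-r\|^2/2h^2},\qquad q\in\mathcal Q.$$
Direct summation takes quadratic time.

### 1.1 Gaussian Kernel Sums with Relative Error

In fixed dimension, the fast Gauss transform [10] meets an absolute error bound in linear time. Such a bound says little where the density is small, so statistical applications ask for error at most $\epsilon G(q)$.

The dual-tree fast Gauss transform (DFGT) [16] provides this guarantee. It builds a tree on each point set and handles suitable pairs of nodes by series expansions. Its speed was established experimentally, on datasets of dimension two to five.

Each ingredient of DFGT could be replaced by a better one. We study the limit of all such replacements.

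### 1.2 Previous Approaches

Three lines of work bear on the question.

**Analyses of dual-tree algorithms.** The dual-tree method for density estimation is due to Gray and Moore [9]. Ram et al. [18] and Curtin et al. [6] bound its running time on cover trees. Their bounds involve parameters of the dataset, such as expansion constants, and do not decide what the best trees can do in the worst case.

**Range searching.** Gupta et al. [11] combine polynomial approximation with range searching for the closely related problem of softmax attention. Huang and Chen [14] improve their exponent. Applied to the lifted points $(r,\|r\|^2)$, the kernel products of [14] give Gaussian sums with relative error in expected time $\widetilde O(N^{2-2/(\lceil D/2\rceil+1)})$, for polynomially bounded inputs of polylogarithmic bit length. This is $\widetilde O(N^{4/3})$ for $D=3,4$. That algorithm is not confined to one hierarchy on each point set.

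**Lower bounds.** Nearly quadratic conditional bounds are known for Gauss transforms and related problems when the dimension grows with $N$ [1, 11, 20]. In fixed dimension, the closest result is Erickson's $\Omega(N^{4/3})$ bound for halfspace emptiness in $\mathbb R^5$ by partitioning algorithms [8]. Under lifting, this corresponds to $D=4$. It concerns a different model, and its exponent comes from point–line incidences. No such argument is known for $D=3$, where the bichromatic closest pair decision problem was recently solved in near-linear time [3].

### 1.3 Our Contribution

We prove unconditional lower bounds on the number of node pairs in the model of Section 2.1. The trees and expansions may be chosen with full knowledge of both point sets and the bandwidth.

The table gives the resulting worst-case exponents of $N$. It assumes $N^{o(1)}$ terms per node, a sufficiently small constant tolerance in the sense of Definition 2.2, and a polynomially bounded ratio of diameter to bandwidth.

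| Dimension | Dual-tree lower bound | Dual-tree upper bound | Single tree (exact) |
|---|---|---|---|
| $1,2$ | $1$ | $1$ | $1$ |
| $3$ | $5/4$ | $3/2$ | $3/2$ |
| $4$ | $3/2$ | $3/2$ | $3/2$ |
| any fixed $D$ | $2-1/\lceil D/4\rceil$ | $2-1/\lceil D/2\rceil$ | $2-1/\lceil D/2\rceil$ |

The four-dimensional bound holds already at $\epsilon=0.01$, the value used in the experiments of [16]. It separates the whole model from the algorithm of [14].

The bounds for $D=3$ and for general $D$ do not use incidence geometry. Each point belongs to several clusters that an algorithm would like to summarize, and a tree can respect only some of them. We arrange the clusters so that the failures of the two trees must meet.

Two restrictions should be kept in mind. Our examples have $\mathcal Q\ne\mathcal R$, so we claim no lower bound for cross-validation. The upper bound concerns the existence of a scheme, and we do not analyze the time needed to find it.

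### 1.4 Structure of This Paper

Section 2 defines the model and reduces lower bounds to a counting problem. Section 3 constructs the hard datasets. Section 4 proves the upper bound.

### 1.5 Notations

Both point sets have at most $N$ elements, and points may repeat. We write $\Delta=2+\operatorname{diam}(\mathcal Q\cup\mathcal R)/h$ and $[n]=\{1,\dots,n\}$. A node is identified with the set of points below it. Implied constants may depend on $D$.

## 2 Computational Technique

### 2.1 Dual-Tree Schemes

**Definition 2.1 (Dual-tree scheme).** A *scheme with $P$ terms* consists of the following.

1. A binary tree on $\mathcal Q$ and one on $\mathcal R$, whose leaves are single points.
2. For each node $C$, a linear space $V_C$ of real functions on $C$, of dimension at most $P$. Restricting a function in $V_C$ to a child of $C$ gives a function in the child's space.
3. Pairwise disjoint *blocks* $A\times B$, where $A$ is a query node and $B$ is a reference node.
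4. An approximation $\widetilde K$ that vanishes outside the blocks. On $A\times B$ it is a sum of products $u(q)v(r)$ with $u\in V_A$ and $v\in V_B$.

The *cost* $T$ is the number of blocks. The scheme is *single-tree* if $A$ is a leaf in every block.

This is essentially the $\mathcal H^2$-matrix format [12], with arbitrary trees and bases. Condition 2 says that far-field moments can be passed up the reference tree and local expansions down the query tree. For trees of depth $H$, it can always be enforced by adding the ancestors' spaces, which multiplies $P$ by at most $H+1$.

**Definition 2.2 (Tolerance).** A scheme has *tolerance* $\epsilon$ if
$$\sum_{r\in\mathcal R}|\widetilde K(q,r)-K(q,r)|\le\epsilon\,G(q)\qquad\text{for every }q\in\mathcal Q.$$

The absolute values belong inside the sum. Otherwise a scheme could store the answers, by setting $\widetilde K(q,r)=G(q)/|\mathcal R|$.

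A run of DFGT gives a scheme once its trees are extended down to single points. The spaces consist of polynomials of degree less than $p_{\max}$ in each variable, so $P=p_{\max}^D$. For a node pair $(A,B)$:

- a far-field-to-local translation is one block;
- a far-field evaluation is $|A|$ blocks;
- a direct local accumulation is $|B|$ blocks;
- an exhaustive computation is $|A||B|$ blocks.

The running time is therefore at least the cost. The error analysis in [16] adds absolute bounds for individual pairs, so it controls the quantity in Definition 2.2.

### 2.2 Groups and Tiles

Fix a scheme with tolerance $\epsilon$ and positive numbers $z_q$. Put
$$M(q,r)=K(q,r)/z_q,\qquad \widetilde M(q,r)=\widetilde K(q,r)/z_q.$$

**Lemma 2.3. Cutting the trees into groups:** Let $t\ge1$ be an integer. Every subset $Z$ of $\mathcal Q$ or of $\mathcal R$ has a partition into at most $|Z|/t+1$ *groups* of fewer than $2t$ points, with a space $F_g$ of dimension at most $P$ on each group $g$, such that the following holds.

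For $X\subseteq\mathcal Q$ and $Y\subseteq\mathcal R$, call the product $g'\times g$ of a group of $X$ and a group of $Y$ a *tile*. Apart from at most $T$ exceptional tiles, every tile has all its rows of $\widetilde M$ in $F_g$, or all its columns in $F_{g'}$.

For a single-tree scheme we may instead use single queries as groups. The first alternative then holds for every tile that is not exceptional.

*Proof.* Process the tree from the leaves upward. When a node contains at least $t$ unassigned points of $Z$, make them a group and call the node its *top*. Any points left at the root form a last group, whose top is the root. The bounds on the number and size of the groups follow, since each child passes up fewer than $t$ points.

Let $F_g$ be the restriction to $g$ of the space at its top. On the query side, divide these functions by $z_q$.

Suppose a node $C$ meets a group $g$. Call $C$ *coarse* for $g$ if the top of $g$ is $C$ or a descendant of $C$, and *fine* otherwise. A coarse node contains $g$, and by condition 2 its functions restrict to members of $F_g$ (after division by $z_q$ on the query side). A node is fine for at most one group, since the points it passes up stay together.

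Call a tile exceptional if some block is fine for both of its groups. There are at most $T$ such tiles.

Consider any other tile and the blocks that meet it. A block that is fine on the reference side contains an entire column of the tile. A block that is fine on the query side contains an entire row. Blocks are disjoint, so these two kinds cannot both occur. Hence either all the blocks are coarse on the reference side, and the rows lie in $F_g$, or all are coarse on the query side, and the columns lie in $F_{g'}$.

In the single-tree case, call $\{q\}\times g$ exceptional if some block $\{q\}\times B$ has $B$ fine for $g$. ∎

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $v_1,v_2,\dots$ of $F_g$ in the $\ell_1$ norm, and set $\omega(x)=\sum_i|v_i(x)|$. Writing $\omega(S)=\sum_{x\in S}\omega(x)$, we get
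$$\omega(g)\le P,\qquad |v(x)|\le\omega(x)\|v\|_1\quad(v\in F_g,\ x\in g).\tag{1}$$
Weights of this kind are standard in sampling for $\ell_1$ regression [7].

### 2.3 Counting Light Pairs

Fix $0<\eta\le1$ and a set $E\subseteq X\times Y$. Write $E(x)$ for the neighbors of $x$ in $E$. A pair $(q,r)\in E$ in the tile $g'\times g$ is *light* if
$$\omega(E(q)\cap g)\le\eta\quad\text{and}\quad\omega(E(r)\cap g')\le\eta.$$
For single-tree schemes we require only the first inequality.

**Lemma 2.4. Light pairs force blocks:** Suppose that $M\ge\mu>0$ on $E$ and that $E$ has $L$ light pairs. Put $W=\sum_{q\in X}\sum_{r\in\mathcal R}M(q,r)$. Then
$$4t^2T\ge L-(2\epsilon+\eta)W/\mu.$$

*Proof.* Exceptional tiles contain at most $4t^2T$ pairs. Let $g'\times g$ be a tile whose rows lie in $F_g$, and let $q$ belong to a light pair in it. Put $S=E(q)\cap g$ and $\mathrm{err}=|\widetilde M-M|$. By (1),
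$$\begin{aligned}\mu|S|&\le\sum_{r\in S}\mathrm{err}(q,r)+\eta\sum_{r\in g}|\widetilde M(q,r)|\\&\le2\sum_{r\in g}\mathrm{err}(q,r)+\eta\sum_{r\in g}M(q,r).\end{aligned}$$
In the remaining tiles that are not exceptional, the same argument applies to columns. Add these inequalities. Each pair of $X\times Y$ occurs on the right in at most one of them, and the errors total at most $\epsilon W$. ∎

We usually apply the lemma in the following form. Suppose $L\ge c_1H$ and $W\le c_2H$, where the positive constants $c_1,c_2,\mu$ do not depend on $\eta$. Then, for sufficiently small constants $\eta$ and $\epsilon$,
$$T=\Omega(H/t^2).\tag{2}$$

Next suppose that the points of $Z$ carry $k$ *labels*, which together determine the point. A *class* of a label is the set of points where it takes a given value. A label is *light at $x$* if the part of its class that lies in the group of $x$ has weight at most $\eta$.

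**Lemma 2.5. A tree cannot respect every label:** Let $t=\lceil4(P/\eta)^k\rceil\le|Z|$. Some label is light at $|Z|/(2k)$ or more points.

If the classes of this label have equal size, then at least a fraction $1/(4k)$ of them are *exposed*, meaning that the label is light on at least a fraction $1/(4k)$ of the class.

*Proof.* In one group, each label has at most $P/\eta$ values of weight greater than $\eta$. So at most $(P/\eta)^k\le t/4$ points of the group have no light label. Over all groups, this excludes at most $(|Z|/t+1)t/4\le|Z|/2$ points. The first claim follows by pigeonhole.

Classes that are not exposed contain at most $|Z|/(4k)$ of the points where the label is light. The exposed classes therefore contain at least $|Z|/(4k)$ points. ∎

## 3 Lower Bounds

Throughout, $n$ is a large integer. Every set that we cut into groups has $\Omega(N)$ points. We may assume that $t$ does not exceed its size, since otherwise $t^2=\Omega(N^2)$ and the claimed bounds follow from $T\ge1$. A lower bound in one dimension also holds in all higher dimensions.

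### 3.1 Mathematical Preliminaries

A single isotropic Gaussian in $2m-1$ dimensions can imitate many axis-parallel Gaussians in $m$ dimensions.

**Lemma 3.1. Realizing separable quadratics:** Take finitely many points $x\in\mathbb R^m$ of norm at most $\rho$, where $\rho\ge1$, and finitely many functions
$$f(x)=\sum_{a=1}^m\alpha_ax_a^2+\langle\beta,x\rangle+\gamma,\qquad\alpha_a\ge0,\quad\sum_a\alpha_a=1.$$
There are references $r(x)$ and queries $q(f)$ in $\mathbb R^{2m-1}$, a bandwidth, and numbers $z_q>0$ such that
$$e^{-f(x)-1}\le M(q(f),r(x))\le e^{-f(x)}.$$
Moreover, $\Delta=O(\rho^2+\max\|\beta\|)$.

*Proof.* Let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto the hyperplane $\mathbf1^\perp$. Put $y=(x_1^2,\dots,x_m^2)$, $\tau=\rho^{-2}$ and $2h^2=m$. In $\mathbb R^m\times\mathbf1^\perp$, define
$$r(x)=(x,\ \tau\pi y),\qquad q(f)=\Big(-\frac m2\beta,\ \frac{\mathbf1-m\alpha}{2\tau}\Big).$$
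Expanding the square gives
$$\frac{\|q-r\|^2}{m}=\frac{\|q\|^2}{m}-\gamma+f(x)+\frac{\tau^2\|\pi y\|^2}{m}.$$
The last term lies in $[0,1]$, since $\|y\|\le\rho^2$. Take $z_q=\exp(\gamma-\|q\|^2/m)$. The bound on $\Delta$ follows from the formulas for $q$ and $r$. ∎

In particular, $|f(x)|\le1$ implies $e^{-2}\le M\le e$. The references with $f(x)\ge n$ contribute at most $Ne^{-n}\le1$ to a row sum in our examples. We write $\lambda_J=1+J/n$ for $J\in[n]$.

### 3.2 Three Dimensions

The references will form many small square grids. Each query depends on two rows or on two columns. The reference tree cannot summarize both rows and columns, and the query tree cannot sort the queries by both of their rows.

**Theorem 3.2.** There is a constant $\epsilon_0>0$ and, for all large $N$, an instance in $\mathbb R^3$ with $\Delta=O(N^6)$ on which every scheme with $P$ terms and tolerance $\epsilon_0$ has cost
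$$\Omega(N^{5/4}/P^4).$$

*Proof.* **The instance.** We use Lemma 3.1 with $m=2$. For $(I,i,J,j)\in[n]^4$, take the reference
$$x_1=n^{12}\lambda_I+n^4i+n^3/\lambda_J,\qquad x_2=n^{12}\lambda_J+n^4j+n^3/\lambda_I.$$
Its *row* is the label $(I,i,J)$ and its *column* is the label $(J,j,I)$. Each row and each column has $n$ references.

For $(I,i,J_1,J_2)\in[n]^4$, we define a *row query*. Put
$$s=\lambda_{J_1}+\lambda_{J_2},\qquad p=\lambda_{J_1}\lambda_{J_2},\qquad u=\frac{x_1-n^{12}\lambda_I-n^4i}{n^3},\qquad v=\frac{x_2}{n^{12}},$$
$$\phi(x)=(v-s)^2+(pu-s)^2-s^2+2p.$$
The query is $f=\kappa\phi$, where $\kappa=(p^2n^{-6}+n^{-24})^{-1}$ makes the quadratic coefficients sum to one. Since $1\le p\le4$, we have $n^6/17\le\kappa\le n^6$.

Column queries are obtained by exchanging the roles of $(x_1,I,i)$ and $(x_2,J,j)$. There are $n^4$ references and $2n^4$ queries, so we take $n=\Theta(N^{1/4})$. Also $\Delta=O(n^{24})$.

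**The kernel.** We claim that a row query has $|f|\le1$ on the rows $(I,i,J_1)$ and $(I,i,J_2)$, and $f\ge n$ on all other references.

If the first two indices of a reference differ from $(I,i)$, then $|u|\ge n-1$. As $s\le4$, this gives $\phi\ge(n-5)^2-16\ge1$, and so $f\ge n$.

Otherwise $u=1/\lambda_J$ and $v=\lambda_J+\xi$, with $0\le\xi\le2n^{-7}$. At $\xi=0$ we have $uv=1$, and hence
$$\phi=(v-s+pu)^2=\frac{(\lambda_J-\lambda_{J_1})^2(\lambda_J-\lambda_{J_2})^2}{\lambda_J^2}.$$
(The numerator is the polynomial familiar from the proof that cyclic polytopes are neighborly.) This value is zero for $J\in\{J_1,J_2\}$ and at least $n^{-4}/4$ otherwise. Restoring $\xi$ changes $\phi$ by at most $7\xi$, and thus changes $f$ by at most $14/n$. The claim follows, and the same holds for columns by symmetry.

**The count.** Let $t=\lceil4(P/\eta)^2\rceil$, and apply Lemma 2.5 to $Y=\mathcal R$ with its two labels. By symmetry, we may assume that at least $n^3/8$ rows are exposed.

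Let $X$ consist of the row queries whose two rows are both exposed. There are $n^2$ pairs $(I,i)$, and on average each has at least $n/8$ exposed rows. By the Cauchy–Schwarz inequality, $|X|\ge n^4/64$.

Label each query of $X$ by its first row and by its second row. By Lemma 2.5, one of these two labels is light at $|X|/4$ or more queries. Let $E$ join each query of $X$ to the references in the row named by that label.

A pair $(q,r)\in E$ is light when this label is light at $q$ and the row label is light at $r$. Hence
$$L\ge\frac{|X|}{4}\cdot\frac n8\ge\frac{n^5}{2048},\qquad W\le n^4(2en+1)\le6n^5,\qquad\mu=e^{-2}.$$
Now (2) gives $T=\Omega(n^5/P^4)$. ∎

### 3.3 Four Dimensions

Here the kernel can be made to measure the distance between a point and a line in the plane. Squaring the incidence relation is the device behind Erickson's bound [8]. We use near-incidences, which are more numerous than exact ones, and control their overlaps by the count in Córdoba's argument for the Kakeya maximal function [5].

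**Theorem 3.3.** For all large $N$ there is an instance in $\mathbb R^4$ with $\Delta=O(\sqrt N)$ on which every scheme with $P$ terms and tolerance $0.01$ has cost
$$\Omega(N^{3/2}/P^4).$$

*Proof.* **The instance.** Let $h=1/n$, where $n=\Theta(\sqrt N)$. For $a,u,v\in\frac1n[n]$ and $b\in\frac1n[2n]$, put
$$r(a,b)=\frac{(1-a^2,\ 2a,\ b,\ ab)}{1+a^2},\qquad q(u,v)=\Big(\frac{v^2-u^2}4,\ -\frac{uv}2,\ u,\ v\Big).$$
Since $\|r\|^2=1+b^2/(1+a^2)$, expansion gives
$$\|q-r\|^2=\|q\|^2+1-\frac{u^2+v^2}2+\frac{(b-u-va)^2}{1+a^2}.$$
So for suitable $z_q$,
$$M(q,r)=\exp\Big(-\frac{n^2(b-u-va)^2}{2(1+a^2)}\Big).$$

Take $X=\mathcal Q$ and $Y=\mathcal R$, and let $E$ consist of the pairs with $|b-u-va|\le1/n$. Each triple $(u,v,a)$ admits at least one such $b$, so $|E|\ge n^3$. On $E$ we have $M\ge e^{-1/2}>0.6$.

For fixed $(u,v,a)$, the sum of $M$ over $b$ is at most $1+\int e^{-x^2/4}\,dx<5$. Thus $W\le5n^3$.

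**Common neighbors.** Suppose the parameters of two references differ by $(i/n,j/n)$, and call $d=\max(|i|,|j|)$ their distance. A common neighbor $q(u,v)$ satisfies $|j-vi|\le2$. If $d\ge3$, this forces $|i|\ge d-2$ and leaves at most $4n/(d-2)+1$ values of $v$. Each value of $v$ allows at most three values of $u$.

Since $d\le2n$, the two references have $O(n/(1+d))$ common neighbors. This also holds for $0\le d\le2$. The same argument, with $(a,b)$ in place of $(v,u)$, bounds the common neighbors of two queries.

**The count.** In a planar grid, $O(1+d)$ points lie at distance $d$ from a given point. The sum of $1/(1+d)$ over any $2t$ grid points is therefore $O(\sqrt t)$. There are $O(n^2/t)$ groups, each of weight at most $P$. Writing $g(r)$ for the group of $r$, we obtain
$$\sum_{(q,r)\in E}\omega(E(q)\cap g(r))=\sum_g\sum_{r'\in g}\omega(r')\sum_{r\in g}|E(r)\cap E(r')|=O\Big(\frac{Pn^3}{\sqrt t}\Big).$$
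The same bound holds on the query side.

Take $\eta=0.01$ and $t=CP^2$ for a large integer constant $C$. By Markov's inequality, at most $n^3/2$ pairs of $E$ fail to be light. Lemma 2.4 gives
$$4t^2T\ge\frac{n^3}2-\frac{0.03\cdot5n^3}{0.6}=\frac{n^3}4.\qquad∎$$

The coordinates of this instance are rationals of $O(\log N)$ bits. The algorithm of [14] therefore evaluates it in expected time $\widetilde O(N^{4/3})$.

### 3.4 General Dimension

We now use $k$-dimensional grids. The reference tree neglects some coordinate of each grid. We supply enough grids that $k$ neglected coordinates, chosen one after another, are always combined by some family of queries. Placing the grids at widely separated scales lets them share coordinates, which keeps the dimension linear in $k$.

**Theorem 3.4.** Fix $D$ and let $k=\lceil D/4\rceil$. There is a constant $\epsilon_0>0$ and, for all large $N$, an instance in $\mathbb R^D$ with $\Delta=O(N^{10})$ on which every scheme with $P$ terms and tolerance $\epsilon_0$ has cost
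$$\Omega(N^{2-1/k}/P^{2k}).$$

*Proof.* **The instance.** We use Lemma 3.1 with $m=2k-1$, so that $2m-1=4k-3\le D$. For $j\in[k]$ put
$$\Lambda_j=\{n^{5j-3}\lambda_J:J\in[n]\}.$$
For every $j\in[k]$ and every $k$-element set $S\subseteq[m]$, the references include the grid
$$R_{j,S}=\{x:\ x_a\in\Lambda_j\text{ for }a\in S,\quad x_a=0\text{ for }a\notin S\}.$$

For every sequence $a_1,\dots,a_k$ of distinct coordinates, and every choice of $c_i\in\Lambda_i$ for $i\in[k]$, include the query
$$f(x)=\kappa\Big(\sum_{i=1}^k\Big(\frac{x_{a_i}}{c_i}-1\Big)^2-(k-1)\Big),\qquad\kappa=\Big(\sum_ic_i^{-2}\Big)^{-1}.$$
Here $n^4/k\le\kappa\le4n^4$. Both point sets have $\Theta(n^k)$ elements, so we take $n=\Theta(N^{1/k})$. Also $\Delta=O(n^{10k})$.

**The kernel.** Let $x\in R_{j,S}$, and consider the $i$-th term of the sum.

- For $i<j$, it is at least $1$, with equality if $a_i\notin S$.
- For $i>j$, it lies in $[1-4n^{-5},1]$.
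- For $i=j$, it is zero if $x_{a_j}=c_j$, and at least $1/(4n^2)$ otherwise.

Consequently $f(x)\ge-1$ always, and $f(x)\ge n$ unless $x_{a_j}=c_j$. Every row sum of $M$ is therefore $O(n^{k-1})$. Furthermore,
$$|f(x)|\le1\quad\text{if }x_{a_j}=c_j\text{ and }a_1,\dots,a_{j-1}\notin S.\tag{3}$$

**The count.** Let $t=\lceil4(P/\eta)^k\rceil$. Choose $S_j$ and $a_j$ for $j=1,\dots,k$ in turn, as follows.

Let $S_j$ be a $k$-element set avoiding $a_1,\dots,a_{j-1}$. One exists because $m-(j-1)\ge k$. Cut $R_{j,S_j}$ into groups, and label its points by their coordinates in $S_j$. By Lemma 2.5, some coordinate $a_j\in S_j$ has a set $C_j\subseteq\Lambda_j$ of at least $n/(4k)$ values whose classes are exposed.

Let $X$ consist of the queries with sequence $(a_1,\dots,a_k)$ and with $c_i\in C_i$ for all $i$. Then $|X|\ge(n/4k)^k$. Cut $X$ into groups and label it by $c_1,\dots,c_k$. By Lemma 2.5, some label $c_j$ is light at $|X|/(2k)$ or more queries.

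For this $j$, take $Y=R_{j,S_j}$ with the groups already chosen. Let $E$ consist of the pairs with $x_{a_j}=c_j$. By (3), $M\ge e^{-2}$ on $E$. Finally,
$$L\ge\frac{|X|}{2k}\cdot\frac{n^{k-1}}{4k}=\Omega(n^{2k-1}),\qquad W=O(n^{2k-1}).$$
The theorem follows from (2). ∎

Without a query tree, one grid suffices, and it can use all $m$ coordinates.

**Theorem 3.5.** Fix $D$ and let $m=\lceil D/2\rceil$. There is a constant $\epsilon_0>0$ and, for all large $N$, an instance in $\mathbb R^D$ with $\Delta=O(N^4)$ on which every single-tree scheme with $P$ terms and tolerance $\epsilon_0$ has cost
$$\Omega(N^{2-1/m}/P^{2m}).$$

*Proof.* Apply Lemma 3.1 to the references $\{n,2n,\dots,n^2\}^m$, where $n=\Theta(N^{1/m})$. For each $a\in[m]$ and $c\in\{n,2n,\dots,n^2\}$, take $n^{m-1}$ copies of the query $f=(x_a-c)^2$.

Label the references by their coordinates, and let $t=\lceil4(P/\eta)^m\rceil$. By Lemma 2.5, some coordinate $a$ is light at $n^m/(2m)$ or more references.

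Let $X$ be the set of queries on that coordinate, and let $E$ consist of the pairs with $x_a=c$. Then $L\ge n^{2m-1}/(2m)$, $W=O(n^{2m-1})$ and $\mu=e^{-1}$. Apply (2). ∎

## 4 Upper Bound

The construction follows the random sampling method behind shallow cuttings [4, 17], which is also used in [14]. What we need here is that a single tree suffices. We use two published facts, for fixed $d$.

- **Nets [13].** Given a finite family $\mathcal A$ of closed halfspaces in $\mathbb R^d$ and $s\ge2$, there is a subfamily of size $O(s\log s)$ such that every point in its intersection lies outside at most $|\mathcal A|/s$ members of $\mathcal A$.
- **Triangulations [4].** A bounded intersection of $\nu$ halfspaces in $\mathbb R^d$ can be triangulated into $O(\nu^{\lfloor d/2\rfloor})$ simplices.

The expansions are piecewise polynomial on dyadic intervals, as in Rokhlin's fast Laplace transform [19].

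**Lemma 4.1. Expansions for decaying exponentials:** Let $\Gamma\ge2$ and $0<\theta\le1/2$. There is a space of functions on $[0,1]$, of dimension $O(\log^2(\Gamma/\theta))$, with the following property. For each $\sigma\in[0,\Gamma]$, it contains a function with values in $[0,1]$ that is uniformly within $\theta$ of $x\mapsto e^{-\sigma x}$.

*Proof.* On $[0,\theta/\Gamma]$ use the constant $1$. Cover the rest by $O(\log(\Gamma/\theta))$ intervals $(a,2a]$. On such an interval,
$$e^{-\sigma x}=\sum_{l\ge0}e^{-2a\sigma}\frac{\sigma^l(2a-x)^l}{l!}.$$
The $l$-th term is nonnegative and at most $2^{-l}e^{-2a\sigma}(2a\sigma)^l/l!$. Keeping $\lceil\log_2(1/\theta)\rceil$ terms therefore leaves an error of at most $\theta$. ∎

**Theorem 4.2.** Fix $D$ and $\delta>0$, and let $m=\lceil D/2\rceil$. For every instance in $\mathbb R^D$ and every $0<\epsilon\le1/2$, there is a single-tree scheme with tolerance $\epsilon$ and
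$$T=O(N^{2-1/m+\delta}),\qquad P=O\big(\log^{2D+5}(N\Delta/\epsilon)\big).$$
The constants depend only on $D$ and $\delta$.

*Proof.* Rescale so that $h=1$, and put the origin at a data point. Let $d_q$ be the distance from $q$ to $\mathcal R$. There is an affine function $S_q$ on $\mathbb R^{D+1}$ such that
$$S_q(\hat r)=\tfrac12\big(\|q-r\|^2-d_q^2\big)\ge0,\qquad\hat r=(r,\|r\|^2).$$
Enclose the lifted references in a simplex $\Sigma_0$ of diameter $O(\Delta^2)$. On it, $|S_q|\le\Gamma$ for some $\Gamma=O(\Delta^3)$.

Since $G(q)\ge e^{-d_q^2/2}$, it suffices to approximate every value $e^{-S_q(\hat r)}$ within $\epsilon/N$.

**The tree.** Let $s$ be a large integer constant. Each node $B$ has a set $A$ of unresolved queries, starting with $B=\mathcal R$ and $A=\mathcal Q$. If $|B|\le s^m$, make each pair of $A\times B$ an exact block.

Otherwise, choose a net for the halfspaces $\{S_q\ge0\}$, $q\in A$. Intersect its members with $\Sigma_0$. This polytope contains all lifted references, and it has a triangulation with $O((s\log s)^m)$ simplices.

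Assign each point of $B$ to a simplex containing its lift. Split the resulting classes into parts of at most $\lceil|B|/s^m\rceil$ points. This gives $O((s\log s)^m)$ children of $B$.

Consider a child $B'$ whose simplex has vertices $w_i$. There are at most $D+2$ vertices. A query $q\in A$ stays unresolved at $B'$ if $S_q(w_i)<0$ for some $i$. By the net property, at most $(D+2)|A|/s$ queries do so. For every other $q\in A$, create the block $\{q\}\times B'$.

**The expansions.** Let $x_i(r)\in[0,1]$ be the barycentric coordinates of $\hat r$ in the simplex. For the blocks just created,
$$e^{-S_q(\hat r)}=\prod_ie^{-S_q(w_i)x_i(r)},\qquad0\le S_q(w_i)\le\Gamma.$$
Apply Lemma 4.1 to each factor, with $\theta=\epsilon/((D+2)N)$. The product has error at most $\epsilon/N$. As a function of $r$, it lies in a space that does not depend on $q$ and has dimension $O(\log^{2D+4}(N\Delta/\epsilon))$.

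Refine the tree to a binary one with singleton leaves. Give each node the sum of the spaces just constructed at that node and at its ancestors, restricted to the node. Give each leaf its full one-dimensional space. The recursion has depth $O(\log N)$, so condition 2 holds with the stated $P$.

**The cost.** Node sizes shrink by a factor of at least $s^m/2$ per level. Hence the depth is at most $1+\log N/\log(s^m/2)$.

The total number of unresolved queries on a level starts at no more than $N$. From one level to the next, it grows by a factor $O(s^{m-1}\log^ms)$. Each unresolved query creates $O_s(1)$ blocks at its node. For sufficiently large $s$, the total is $O(N^{1+(m-1)/m+\delta})$. ∎

## 5 Conclusion

With subpolynomially many terms per node and errors measured without cancellation, no choice of trees, expansions or pruning rule makes the dual-tree Gauss transform almost linear for general query sets beyond the plane. For polynomially bounded $\Delta$ and small constant tolerance, the best possible saving over the exponent $2$ is $\Theta(1/D)$.

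Under these assumptions, we have found the exact exponent for dual-tree schemes in dimensions one, two and four, and for single-tree schemes in every dimension. The dual-tree exponent remains open for $D=3$, where it lies between $5/4$ and $3/2$. It also remains open for $D\ge5$, where our two bounds on the saving differ by a factor of at most two.
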